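# Variance Reduction through the Inner Loops of Bilevel Optimization at Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating methods for stochastic bilevel optimization run two inner loops, one on the lower-level variable and one on an auxiliary variable. A recursive hypergradient estimate can be updated at every inner iterate, or once between the two ends of a loop. In existing algorithms, the first choice is $T$ times as expensive as the second for a loop of $T$ steps. We determine the optimal factor. With $n=\min\{T,\kappa\}$ and $\kappa$ the condition number, it is $\Theta(\sqrt{\log n})$ for the lower-level loop, and $\Theta((\log\log n)^2)$ for the auxiliary loop while its projection is inactive. We also find the sharp transition between these rates in terms of the Lipschitz constant of the Hessian. The upper bounds are attained by an online recursion that changes only the reference points and batch sizes of SPIDER. The lower bounds hold for all adaptive estimators, including those that reuse samples. The recursion yields a bilevel algorithm whose $O(\epsilon^{-1.5})$ complexity is uniform over all inner-loop lengths up to $\epsilon^{-0.5}$.

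## 1 Introduction

Hyperparameter tuning, data re-weighting and meta-learning are commonly posed as

$$
\min_{x\in\mathbb R^p}\Phi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^q}g(x,y),\tag{1}
$$

where $f=\mathbb E_\xi F(\cdot\,;\xi)$ is the upper-level function and $g=\mathbb E_\zeta G(\cdot\,;\zeta)$ is the lower-level (LL) function.

**Assumption 1.** Every sample $F$ is $C^1$. Every sample $G$ is $C^2$ and $\mu$-strongly convex in $y$. The function $\Phi$ is bounded below and need not be convex.

Define the three directions

$$
D_x=\nabla_xf-\nabla_x\nabla_yg\,v,\qquad D_y=\nabla_yg,\qquad D_v=\nabla_y^2g\,v-\nabla_yf .
$$

Then $\nabla\Phi(x)=D_x(x,y^*(x),v^*(x))$, where $y^*(x)$ and $v^*(x)$ solve $D_y=D_v=0$ [3]. An alternating method freezes $x$, takes $T$ steps along $-D_y$ and $J$ steps along $-D_v$, and then moves $x$ along $-D_x$. Variance-reduced methods replace each direction by a recursive estimate of SARAH, SPIDER or STORM type [4–6].

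There are two ways to pass the hypergradient estimate through an inner loop. VRBO [2] updates it at every LL iterate. The algorithms ALS-SPIDER and ALS-STORM of Huo and Su [1] use only the two ends of the LL loop, although they update the estimate at every auxiliary iterate. Following the trajectory gives an estimate for every truncation of the loop, but spends a full batch on each step. Skipping the trajectory costs one batch and gives nothing at the intermediate iterates.

Earlier studies of loop lengths and conditioning, such as [7, 8], concern the total cost of reaching a stationary point. The allocation of samples among given correlated quantities has been optimized for linear estimators [9, 10]. The closest geometric work is that of Gupta, Balakrishnan and Ramdas [11]. They show that the worst-case path length of gradient descent, relative to the initial distance, is $\Theta(\sqrt{\log\kappa})$ on quadratics and $O(\sqrt\kappa)$ on strongly convex functions. These results leave the following question open:

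- How many more samples are needed to have the hypergradient estimate at every iterate of an inner loop than at its last iterate only?

### 1.1 Main contributions

Suppose the two ends of a loop are at distance at most $R$ and the sampled direction is $L$-Lipschitz. Moving an estimate from one end to the other, with added mean-square error $L^2\delta$, takes $O(R^2/\delta+1)$ evaluations. We say that serving all $T$ iterates has *price* $P$ if it takes on the order of $PR^2/\delta$ evaluations in the worst case, up to an additive $O(T)$.

Let the inner objective be $L_g$-smooth with a $\rho$-Lipschitz Hessian, and let $\kappa=L_g/\mu$. We prove that the optimal price is

$$
P=(\log\log 4n)^2+\sqrt{\log(2+\nu)},\qquad n=\min\{T,\kappa\},\quad \nu=n\min\{1,\rho R/L_g\}.\tag{2}
$$

The table shows the two extreme cases. Its first two rows are proved in Remark 2.

| Estimator | Strongly convex loop | Quadratic loop |
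|---|---|---|
| SPIDER with a constant batch size, as in [1, 2] | $\Theta(T)$ | $\Theta(T)$ |
| SPIDER with the best batch sizes | $\Theta(\log n)$ | $\Theta(\log n)$ |
| Best possible (Theorems 1 and 2) | $\Theta(\sqrt{\log n})$ | $\Theta((\log\log n)^2)$ |

First, we attain (2) with an online recursion whose reference indices are fixed before the loop starts. Its guarantee therefore holds even when the estimates themselves drive the loop.

Second, we show that no estimator has a smaller price, even if it knows the trajectory in advance, queries anywhere and reuses samples. The hard problems satisfy the assumptions of [1]. The main step is to construct a strongly convex function on which gradient descent visits $\Omega(\sqrt{\log n})$ points at mutual distance $\Omega(R)$.

Third, we obtain an alternating algorithm that keeps all three estimates accurate at every inner iterate and has complexity $O(\epsilon^{-1.5}+(T+J)\epsilon^{-1})$. Its step sizes and constants do not depend on $T$ or $J$. In [1], the upper-level step size is exponentially small in $T+J$.

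To our knowledge, these are the first matching bounds on the cost of variance reduction along an inner loop.

## 2 Preliminaries

Norms are Euclidean or spectral, $\log$ has base two, and $c,C$ denote positive absolute constants that may change between occurrences. We take $\kappa\ge2$ and the inner step size $\beta=1/(4L_g)$. Smaller steps are covered in the upper bounds by enlarging $L_g$. The remaining assumptions are those of [1].

**Assumption 2.** For every sample, the maps $F$, $\nabla F$, $\nabla G$, $\nabla_x\nabla_yG$ and $\nabla_y^2G$ are Lipschitz in $(x,y)$, with constants $C_f$, $L_f$, $L_g$, $L_{gxy}$ and $L_{gyy}$.

**Assumption 3.** The sampled derivatives in Assumption 2 are unbiased and have uniformly bounded variance.

The auxiliary variable is kept in $\Omega=\{v:\|v\|\le M\}$, where $M\ge C_f/\mu$. For $v\in\Omega$, the sampled directions are uniformly Lipschitz in $(x,y,v)$ and have bounded variance. We also use the following standard facts; see [3, Lemma 2.2] and [1, Lemma 1].

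**Lemma 1.** The maps $\nabla\Phi$, $y^*$, $v^*$ and $v^\circ(x,y):=[\nabla_y^2g(x,y)]^{-1}\nabla_yf(x,y)$ are Lipschitz, and $v^\circ$ takes values in $\Omega$.

**Definition 1.** A *loop* with parameters $(T,\kappa,\rho,R)$ is a sequence

$$
z_t=\operatorname{proj}_{\mathcal C}\big(z_{t-1}-\beta\nabla h(z_{t-1})\big),\qquad t=1,\dots,T,
$$

where $\mathcal C$ is closed and convex, $z_0\in\mathcal C$, $h$ is $\mu$-strongly convex and $L_g$-smooth, and $\|z_T-z_0\|\le R$. A finite $\rho$ means that $\nabla^2h$ is $\rho$-Lipschitz and the projection is never active. The value $\rho=\infty$ imposes neither condition. We write $\Delta_t=z_t-z_{t-1}$.

The LL loop has $\rho=L_{gyy}$. The auxiliary loop has a quadratic objective, so $\rho=0$ if its projection is inactive.

**Definition 2.** Let $D=\mathbb E D(\cdot\,;\xi)$ be a vector field with $L$-Lipschitz samples, and let an estimate $\hat D_0$ be given. Estimates $\hat D_1,\dots,\hat D_T$ are *$\delta$-accurate* if, for every $t$,

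$$
\mathbb E\|\hat D_t-D(z_t)\|^2\le\mathbb E\|\hat D_0-D(z_0)\|^2+L^2\delta .
$$

An *evaluation* uses one sample at one point. As usual, $\bar x$ is $\epsilon$-stationary if $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon$.

## 3 A checkpoint-based variance-reduced algorithm

### 3.1 The proposed algorithm

Each index $t\ge1$ receives a parent $\operatorname{par}(t)<t$ and a weight $\lambda_t$. Put $\tau_0=0$ and $I=1+\lfloor\log n\rfloor$. The *checkpoints* are $\tau_i=2^{i-1}$ for $1\le i\le I$. The last one, $m=\tau_I$, satisfies $n/2<m\le n$.

A checkpoint is *early* if $\tau_i\rho R\le L_g$, and *late* otherwise. Let $I_0$ be the number of early checkpoints. Parents and weights are assigned by three rules.

1. **Early checkpoints.** Let $k_1=1+\lfloor\log I_0\rfloor$, and let $2^s$ be the largest power of two dividing $i$. Then $\tau_i$ has parent $\tau_{i-2^s}$ and weight $k_1$.
2. **Late checkpoints.** Split them into consecutive groups of size $k_2=\lceil\sqrt{I-I_0}\rceil$, the last group possibly smaller. The first checkpoint of each group has parent $0$ and weight $1$. Every other one has the preceding checkpoint as parent and weight $k_2$.
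3. **Other indices.** Set $\operatorname{par}(t)=t-1$ and $\lambda_t=t^2/m(t)$, where $m(t)$ is the last checkpoint before $t$.

**Algorithm 1 (checkpointed SPIDER).** Given $z_0$, $\hat D_0$ and $\delta$, do the following for $t=1,\dots,T$.

1. Receive $z_t$ and set $S_t=\max\{1,\lceil3\lambda_t\|z_t-z_{\operatorname{par}(t)}\|^2/\delta\rceil\}$.
2. Draw $S_t$ fresh samples and set

$$
\hat D_t=\hat D_{\operatorname{par}(t)}+\frac1{S_t}\sum_{i=1}^{S_t}\big[D(z_t;\xi_i)-D(z_{\operatorname{par}(t)};\xi_i)\big].
$$

**Algorithm 2 (alternating method for (1)).** Start from $x_0$, $y_0$ and $v_0\in\Omega$, and maintain an estimate $\hat D=(\hat D^x,\hat D^y,\hat D^v)$. Do the following for $k=0,\dots,K-1$.

1. If $q_1$ divides $k$, reset $\hat D$ to an average of $\bar S$ fresh samples at $(x_k,y_k,v_k)$.
2. Set $x_{k+1}=x_k-\alpha\hat D^x$. Move $\hat D$ to the new point by one SPIDER difference, with batch size $\max\{1,\lceil\|x_{k+1}-x_k\|^2/\delta\rceil\}$.
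3. Take $T$ steps $y\leftarrow y-\beta\hat D^y$, updating $\hat D$ by Algorithm 1. Use $\rho=L_{gyy}$ and the initial value of $\|\hat D^y\|/\mu$ as $R$.
4. Take $J$ steps $v\leftarrow\operatorname{proj}_\Omega(v-\beta\hat D^v)$, updating $\hat D$ by Algorithm 1. Use the initial value of $\|\hat D^v\|/\mu$ as $R$. Use $\rho=0$ if $\|v_k\|+R\le M$, and $\rho=\infty$ otherwise.

A loop with $R=0$ does not move and is skipped.

**Remark 1.** Nested and binary-tree reference points appear in [12, 13], and sample sizes proportional to a squared displacement appear in [14]. Rule 1 is the dyadic decomposition behind the Rademacher–Menshov inequality [15], applied here to the logarithm of time.

### 3.2 Theoretical Analysis

#### 3.2.1 Fundamental Lemmas

We begin with the geometry of a loop. The weighted sum in (a) is a discrete form of a classical estimate for gradient flows [16].

**Lemma 2.** Every loop has the following properties.

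(a) We have $\|z_t-z_0\|\le2R$, $\ \sum_t t\|\Delta_t\|^2\le6R^2$, $\ \|\Delta_{t+1}\|\le(1-\beta\mu)\|\Delta_t\|$ and $t^2\|\Delta_t\|^2\le12R^2$.

(b) For non-overlapping intervals $[a,b]$ with endpoints among $\tau_0,\dots,\tau_{I_0}$, we have $\sum\|z_b-z_a\|^2\le14R^2$.

**Proof.** (a) The projected gradient inequality [17, Lemma 2.3] states that, for $u\in\mathcal C$,

$$
2\beta\,(h(z_t)-h(u))\le\|z_{t-1}-u\|^2-\|z_t-u\|^2.\tag{3}
$$

Taking $u=z_{t-1}$ gives $\|\Delta_t\|^2\le2\beta(h(z_{t-1})-h(z_t))$. Taking $u=z_T$ then shows that $\|z_t-z_T\|$ is nonincreasing, so $\|z_t-z_0\|\le2R$. Summation by parts and (3) give

$$
\sum_{t=1}^T(t-1)\|\Delta_t\|^2\le2\beta\sum_{t=1}^{T}\big(h(z_t)-h(z_T)\big)\le R^2 .
$$

Since $\|\Delta_1\|\le 2R$, and $t\le2(t-1)$ for $t\ge2$, the second claim follows. The third holds because the iteration map is a $(1-\beta\mu)$-contraction. The fourth follows from the second and third.

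(b) We may assume $I_0\ge1$, so $\rho<\infty$. Let $\bar z_t$ be gradient descent from $z_0$ on the second-order Taylor polynomial of $h$ at $z_0$. At each $z_t$, the two gradients differ by at most $2\rho R^2$. By nonexpansiveness, $\|z_t-\bar z_t\|\le t\rho R^2/(2L_g)$. Hence

$$
\|z_{\tau_i}-\bar z_{\tau_i}\|\le 2^{i-I_0}R/2\qquad(i\le I_0).
$$

The increments of $\bar z$ are $Q^{t-1}(\bar z_1-z_0)$, with $Q=\mathrm{Id}-\beta\nabla^2h(z_0)\succeq0$. Their pairwise inner products are therefore nonnegative, and

$$
\sum\|\bar z_b-\bar z_a\|^2\le\|\bar z_{\tau_{I_0}}-z_0\|^2\le(5R/2)^2 .
$$

Each endpoint is used at most twice, so the corresponding sum for $z-\bar z$ is at most $4\sum_{i\le I_0}4^{i-I_0}R^2/4\le4R^2/3$. The triangle inequality finishes the proof, since $(5/2+\sqrt{4/3})^2<14$. ∎

Let $\mathcal A(t)$ consist of $t$ and its nonzero ancestors under $\operatorname{par}$.

**Lemma 3.** (a) For every $t$, we have $\sum_{s\in\mathcal A(t)}1/\lambda_s\le3$.

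(b) If $T>m$ and a sequence satisfies $\|\Delta_{t+1}\|\le(1-\beta\mu)\|\Delta_t\|$ for $t>m$, then $\sum_{t>m}\lambda_t\|\Delta_t\|^2\le Cn^2\|\Delta_{m+1}\|^2$.

(c) Every loop satisfies $\sum_t\lambda_t\|z_t-z_{\operatorname{par}(t)}\|^2\le CPR^2$.

**Proof.** (a) The chain of ancestors first descends in unit steps to a checkpoint $\tau$. This part contributes at most $\sum_{s>\tau}\tau/s^2\le1$. If $\tau=\tau_i$ is early, each further step deletes a nonzero binary digit of $i$, so the remainder contributes at most $1$. If $\tau$ is late, the chain stays in its group until it jumps to $0$, and the remainder contributes at most $2$.

(b) The sum is at most $\|\Delta_{m+1}\|^2\sum_{t=m+1}^T(t^2/m)\,e^{-(t-m-1)/(2\kappa)}$. If $n=T$, the last sum is at most $T^3/m\le2n^2$. If $n=\kappa$, it is at most $C\kappa^3/m\le Cn^2$.

(c) For each of the $k_1$ values of $s$ in rule 1, the intervals $[\tau_{i-2^s},\tau_i]$ do not overlap. By Lemma 2(b), early checkpoints contribute at most $14k_1^2R^2$, where $k_1\le2\log\log4n$.

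There are at most $k_2$ groups of late checkpoints, so their first members contribute at most $4k_2R^2$. By Cauchy–Schwarz, $\|z_{2t}-z_t\|^2\le\sum_{s=t+1}^{2t}s\|\Delta_s\|^2$. The other late checkpoints therefore contribute at most $6k_2R^2$. Late checkpoints, if any exist, lie in $[n/\nu,n]$. Thus $I-I_0\le1+\log\nu$ and $k_2\le C\sqrt{\log(2+\nu)}$.

The remaining indices $t<m$ have $\lambda_t\le2t$ and contribute at most $12R^2$. Those with $t>m$ contribute at most $CR^2$, by (b) and the last claim of Lemma 2(a). ∎

#### 3.2.2 Convergence and Complexity Analysis

**Theorem 1.** (a) Algorithm 1 is $\delta$-accurate for any sequence of points, even if each $z_t$ depends on the earlier samples.

(b) Along a loop with parameters $(T,\kappa,\rho,R)$, it makes at most $CPR^2/\delta+2T$ evaluations.

(c) Suppose $h$ has $\mu$-strongly convex, $L_g$-smooth samples, and the points are generated by

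$$
\hat z_0=z_0,\qquad \hat z_t=\operatorname{proj}_{\mathcal C}(\hat z_{t-1}-\beta\hat G_{t-1}),
$$

where $\hat G_t$ is the estimate of $\nabla h(\hat z_t)$ maintained by Algorithm 1. Let $e_0=\hat G_0-\nabla h(z_0)$, and suppose that the loop for $h+\langle e_0,\cdot\rangle$ has parameters $(T,\kappa,\rho,R)$. Then, given the initial state, the expected number of evaluations is at most $C(PR^2/\delta+n^4)+2T$.

**Proof.** (a) Let $e_t=\hat D_t-D(z_t)$. Then $e_t=e_0+\sum_{s\in\mathcal A(t)}\omega_s$, where $\omega_s$ is the sampling error at step $s$. Given the past, $\omega_s$ has mean zero and second moment at most $L^2\delta/(3\lambda_s)$. The set $\mathcal A(t)$ is fixed by the initial state. Orthogonality of martingale differences and Lemma 3(a) give

$$
\mathbb E\|e_t\|^2-\mathbb E\|e_0\|^2=\mathbb E\|e_t-e_0\|^2\le L^2\delta.\tag{4}
$$

(b) The number of evaluations is

$$
2\sum_tS_t\le2T+\frac6\delta\sum_t\lambda_t\|z_t-z_{\operatorname{par}(t)}\|^2,\tag{5}
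$$

so Lemma 3(c) applies.

(c) Let $z_t$ be the loop for $h+\langle e_0,\cdot\rangle$. Applying (4) to $\nabla h$ and using nonexpansiveness, we get $\mathbb E\|\hat z_t-z_t\|^2\le(t\beta L_g)^2\delta$. This is at most $n^2\delta$ for $t\le m+1$. Since $\lambda_t\le2n$ for $t\le m$, Lemma 3(c) gives

$$
\mathbb E\sum_{t\le m}\lambda_t\|\hat z_t-\hat z_{\operatorname{par}(t)}\|^2\le C(PR^2+n^4\delta).
$$

For $t>m$, we have $\hat G_t-\hat G_{t-1}=\nabla\hat h_t(\hat z_t)-\nabla\hat h_t(\hat z_{t-1})$, where $\hat h_t$ is a batch average. The map $\mathrm{Id}-\beta\nabla\hat h_t$ is a $(1-\beta\mu)$-contraction, so $\hat z$ satisfies the hypothesis of Lemma 3(b) on every sample path. The indices $t>m$ thus contribute at most

$$
Cn^2\,\mathbb E\|\hat z_{m+1}-\hat z_m\|^2\le C(R^2+n^4\delta).
$$

Now apply (5). ∎

In (c), the steps of the reference loop contract and the first has length at most $\beta\|\hat G_0\|$. That loop therefore stays within $\|\hat G_0\|/\mu$ of $z_0$, with or without projection. This justifies the choices of $R$ and $\rho$ in Algorithm 2.

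**Corollary 1.** Under Assumptions 1–3, there are choices $\alpha=\Theta(1)$, $K,\bar S=\Theta(\epsilon^{-1})$, $q_1=\Theta(\epsilon^{-0.5})$ and $\delta=\Theta(\epsilon^{1.5})$ for which Algorithm 2 has the following properties for all $T,J\ge1$.

- Every estimate at every inner iterate has mean-square error at most $\epsilon$.
- A uniformly chosen $x_k$, $k<K$, is $\epsilon$-stationary.
- The expected number of evaluations is $O(\epsilon^{-1.5}+(T+J)\epsilon^{-1})$.

All constants are independent of $T$ and $J$.

**Proof.** Let $C'$ denote constants depending only on the problem and the initial point. By Theorem 1(a), all mean-square errors are at most $\eta=C'(1/\bar S+q_1\delta)$.

Let $a_k$, $b_k$ and $d_k$ be the root-mean-square norms of $y_k-y^*(x_k)$, $v_k-v^*(x_k)$ and the direction $\hat D^x_k$ used in step 2. Each exact inner step contracts by $1-\beta\mu$ toward $y^*(x_{k+1})$ or $v^\circ(x_{k+1},y_{k+1})$. Lemma 1 therefore gives

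$$
\begin{aligned}
a_{k+1}&\le(1-\beta\mu)a_k+C'(\alpha d_k+\sqrt\eta),\\
b_{k+1}&\le(1-\beta\mu)b_k+C'(a_{k+1}+\alpha d_k+\sqrt\eta).
\end{aligned}
$$

It follows that

$$
\sum_{k\le K}(a_k^2+b_k^2)\le C'\Big(1+\alpha^2\sum_{k<K}d_k^2+K\eta\Big).\tag{6}
$$

We also have $\mathbb E\|\hat D_k^x-\nabla\Phi(x_k)\|^2\le C'(a_k^2+b_k^2+\eta)$. For $\alpha\le1/(2\operatorname{Lip}\nabla\Phi)$, the descent lemma yields

$$
\sum_{k<K}\Big(\mathbb E\|\nabla\Phi(x_k)\|^2+\frac{d_k^2}2\Big)\le\frac{2(\Phi(x_0)-\inf\Phi)}\alpha+C'\Big(1+\alpha^2\sum_{k<K}d_k^2+K\eta\Big).
$$

Fix $\alpha$ small enough that $C'\alpha^2\le1/4$. Then the sums of $\mathbb E\|\nabla\Phi(x_k)\|^2$, $d_k^2$, $a_k^2$ and $b_k^2$ are all at most $C'(1+K\eta)$. Suitable constants in $K$, $\bar S$ and $\delta$ give the first two claims.

Both radii used in iteration $k$ satisfy $\mathbb ER^2\le C'(a_k^2+a_{k+1}^2+b_k^2+d_k^2+\eta)$. The quantities $P$ and $n$ are bounded in terms of $\kappa$. By Theorem 1(c), the expected cost is at most

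$$
(K/q_1+1)\bar S+C'(1+K\eta)/\delta+C'K(T+J),
$$

which proves the third claim. ∎

## 4 A matching lower bound

In this section, an estimator is given the whole trajectory and the exact value of $D_x$ at its start. It may be randomized and adaptive. In each of at most $N$ evaluations, it chooses a new or previously used sample and any point $(x,y,v)$. It receives the sampled values of $F$, $G$, $\nabla F$, $\nabla G$, $\nabla_x\nabla_yG\,v$ and $\nabla_y^2G\,v$. The budget $N$ must suffice in every dimension.

**Definition 3.** A loop is *$(r,\Lambda)$-spread* if there are times $t_1,\dots,t_r\le T$ and a matrix $B$ with rows $b_1,\dots,b_r$ such that

$$
\|B\|\le1,\qquad\sum_{j=1}^r\langle b_j,z_{t_j}-z_0\rangle^2\ge\Lambda .
$$

### 4.1 Fundamental Lemmas

The first construction transfers the classical Hilbert-matrix example for the Rademacher–Menshov inequality [15] to gradient descent. Geometric spectra are also used in [11].

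**Lemma 4.** If $n$ exceeds an absolute constant, there is a quadratic loop with $z_0=0$ and $\nabla^2h\preceq(L_g/2)\mathrm{Id}$ that is $(r,\,cR^2(\log\log n)^2)$-spread, with $r\le\log n$.

**Proof.** Let $r=\lfloor\log n\rfloor-2$ and $\beta\nabla^2h=\operatorname{diag}(2^{-i-2})_{i=1}^r$. The eigenvalues of $\nabla^2h$ lie in $[\mu,L_g/2]$. Place the minimizer at $(R/\sqrt r)(1,\dots,1)$. Then

$$
(z_t)_i=\frac R{\sqrt r}\big(1-(1-2^{-i-2})^t\big),
$$

so $\|z_T\|\le R$. Take $t_j=2^{j+2}$. Coordinate $i$ of $(\sqrt r/R)z_{t_j}$ differs from $\mathbf 1\{i\le j\}$ by at most $2^{-|i-j|}$. The Euclidean distance between these two vectors is thus less than $2$.

Set $B_{ji}=1/(\pi(j-i+\frac12))$. The numbers $1/(\pi(k+\frac12))$ are the Fourier coefficients of the unimodular function $\mathrm ie^{-\mathrm i\theta/2}$ on $(0,2\pi)$, so $\|B\|\le1$. Since $\sum_{i\le j}B_{ji}\ge(\ln j)/\pi$, we have

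$$
\langle b_j,z_{t_j}\rangle\ge\frac R{\sqrt r}\Big(\frac{\ln j}\pi-2\Big).
$$

Summing the squares over $j\ge r/2$ proves the claim. ∎

In the second construction, the trajectory turns slowly through many dimensions while losing little distance to the minimizer. Slow turning underlies the examples of Baillon [18] and Hundal [19] in which convergence is weak but not strong. Here we also need sharp control of the time it takes.

**Lemma 5.** If $\nu$ exceeds an absolute constant, there is an unconstrained loop with parameters $(T,\kappa,\rho,R)$ that is $(r,\,cR^2\sqrt{\log\nu})$-spread, with $r\le\log n$.

**Proof.** Let $r\ge3$ be the largest integer with $10^{17}64^{r^2}\le\nu$. Put $Q=r^2$ and $\gamma=e^{-1/Q}$.

*Step 1: a polygon.* The Gaussian kernel is positive definite, so there are unit vectors $u_0,\dots,u_Q$ with $\langle u_i,u_j\rangle=\gamma^{(i-j)^2}$. Put $w_i=\gamma^{2i}u_i$ and $a_i=w_{i-1}-w_i$. Direct computation gives

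$$
\begin{aligned}
\|a_i\|^2&=\gamma^{4i-4}(1-\gamma)(1+\gamma+\gamma^2-\gamma^3)\le2\gamma^{4i-4}(1-\gamma),\\
\langle a_i,w_{i+k}\rangle&=\gamma^{4i-2+2k+k^2}(\gamma^{2k+1}-\gamma^2)\qquad(k\ge0).
\end{aligned}
$$

Thus $\|a_i\|$ is decreasing in $i$ and at most $1$. The second expression is negative for $k\ge1$ and equals $\gamma^{4i-1}(1-\gamma)$ for $k=0$. Since $\gamma^3\ge2/3$,

$$
\langle a_i,w_i-w_j\rangle\ge\|a_i\|^2/3\qquad(j>i).\tag{7}
$$

*Step 2: a convex function that descends along the polygon.* Define

$$
c_j=\sum_{i=j+1}^Q4^{-i}\|a_i\|^2,\qquad \ell_i(z)=c_i+4^{-i}\langle a_i,z-w_i\rangle,\qquad\psi=\max\{0,\ell_1,\dots,\ell_Q\}.
$$

Then $\ell_i(w_j)=c_j$ for $j\in\{i-1,i\}$. For $j>i$, (7) and $c_i\le4^{-i}\|a_i\|^2/3$ give $\ell_i(w_j)\le0\le c_j$. For $j<i-1$,

$$
\ell_i(w_j)=c_{i-1}+4^{-i}\sum_{k=j+1}^{i-1}\langle a_i,a_k\rangle\le c_j .
$$

Hence $\psi(w_j)=c_j$ for all $j$. By convexity, $\psi=\ell_i$ on the segment $[w_{i-1},w_i]$, and $4^{-i}a_i$ is a subgradient at every point of that segment.

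*Step 3: smoothing.* Let $\eta=10^{-6}4^{-Q}$ and $\psi_\eta(z)=\mathbb E\psi(z+\eta Z)$, where $Z$ is standard Gaussian. The norms of the slopes of the $\ell_i$ sum to at most $1$, so $0\le\psi_\eta-\psi\le\eta$. Gaussian integration by parts bounds the first three derivatives of $\psi_\eta$ by $1$, $1/\eta$ and $2/\eta^2$. Set

$$
s=\Big\lfloor\frac n{200\cdot4^Q}\Big\rfloor^{-1},\qquad h(z)=\frac s\beta\psi_\eta(z)+\frac\mu2\|z-w_Q\|^2,\qquad z_0=w_0 .
$$

The choice of $r$ ensures that

$$
s\le\frac{400\cdot4^Q}n\le\frac{\eta^2}{32}\min\Big\{1,\frac{\rho R}{L_g}\Big\}.\tag{8}
$$

In particular $s\le\eta/8$, so $h$ is $\mu$-strongly convex and $L_g$-smooth. Its Hessian has Lipschitz constant at most $8L_gs/\eta^2\le\rho R/4$.

*Step 4: gradient descent follows the polygon.* Let $p_t$ traverse segment $i$ in $4^i/s$ equal steps. Then $p_{t+1}=p_t-sg_t$ with $g_t\in\partial\psi(p_t)$. The traversal takes $T_0\le2\cdot4^Q/s\le n/100$ steps.

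Let $z'_0=w_0$ and $z'_{t+1}=z'_t-s\nabla\psi_\eta(z'_t)$. Adding the two subgradient inequalities gives $\langle\nabla\psi_\eta(z'_t)-g_t,\,z'_t-p_t\rangle\ge-\eta$. Consequently, for $t\le T_0$,

$$
\|z'_t-p_t\|^2\le T_0(2s\eta+4s^2)\le5\cdot10^{-6}.
$$

In particular $\|z'_t-w_Q\|\le3$. The gradient step for $h$ is nonexpansive, so $\|z_t-z'_t\|\le3\beta\mu T_0\le3/400$. Altogether, $\|z_t-p_t\|\le1/100$ for $t\le T_0$.

For all $t\le T$, inequality (3) with $u=w_Q$ gives

$$
(1+\beta\mu)\|z_t-w_Q\|^2\le\|z_{t-1}-w_Q\|^2+2s\eta .
$$

Since $\|w_0-w_Q\|^2\le2$, we get $\|z_T-w_Q\|^2\le2+8ns\eta\le3$. Hence $\|z_T-z_0\|\le4$.

*Step 5: spread.* The Gram matrix of $u_0,u_r,u_{2r},\dots,u_{r^2}$ has entries $e^{-(j-k)^2}$. Its smallest eigenvalue is at least $1-2\sum_{k\ge1}e^{-k^2}>1/5$. As $\|w_i\|\ge e^{-2}$, the matrix with columns $w_0,w_r,\dots,w_{r^2}$ has smallest singular value greater than $1/20$.

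Let $B$ be $1/20$ times its pseudoinverse, with the row for $w_0$ removed. Then $\|B\|\le1$ and $\langle b_j,w_{jr}-w_0\rangle=1/20$. At the time $t_j$ when $p_{t_j}=w_{jr}$, Step 4 gives $\langle b_j,z_{t_j}-z_0\rangle\ge1/25$.

Finally, replace $h$ by $(R/4)^2h(4z/R)$ and $z_0$ by $Rz_0/4$. The resulting loop has parameters $(T,\kappa,\rho,R)$ and is $(r,10^{-4}rR^2)$-spread, with $r\ge c\sqrt{\log\nu}$. ∎

The last lemma is a standard Bayesian argument for linear experiments.

**Lemma 6.** Let $\Theta,W_1,\dots,W_N$ be independent $p\times r$ matrices with independent $\mathcal N(0,1/p)$ entries, where $p>N$, and let $A_i=\Theta+W_i$. Suppose an adaptive procedure observes at most $N$ products $A_i^\top x$ and at most $2N$ products $A_ia$. If it estimates each of $\Theta\phi_1,\dots,\Theta\phi_r$, for fixed $\phi_j\in\mathbb R^r$, with mean-square error at most $\mathcal E$, then

$$
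(r+2N)\,\mathcal E\ge(1-N/p)\sum_j(\phi_j)_j^2 .
$$

**Proof.** Condition on the transcript and on the internal randomness of the procedure. By induction over the queries, the posterior is the Gaussian law obtained by treating the observed linear functionals as fixed. Adding functionals can only decrease its covariance.

Let $U$ be the span of the queried vectors $x$. Add the functionals $u^\top\Theta$ and $u^\top W_i$ for all $u\in U$ and all $i$. Let $\Pi_i$ project onto the span of the vectors $a$ used with $A_i$, and put $V=\mathrm{Id}+\sum_i\Pi_i$. Then $\operatorname{tr}V\le r+2N$.

In an orthonormal basis adapted to $U$, at least $p-N$ rows of $\Theta$ correspond to $U^\perp$. Each has posterior covariance $V^{-1}/p$. The Cauchy–Schwarz and Jensen inequalities give

$$
\mathcal E\ge(1-N/p)\,\mathbb E\big[\phi_j^\top V^{-1}\phi_j\big]\ge(1-N/p)\,\frac{(\phi_j)_j^2}{\mathbb EV_{jj}} .
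$$

Multiply by $\mathbb EV_{jj}$ and sum over $j$. ∎

### 4.2 Complexity Analysis

**Theorem 2.** Fix $T,\kappa,\rho,R,L$ and $\delta>0$. Consider problems satisfying Assumptions 1–3 in which the sampled $D_x$ is $L$-Lipschitz in the loop variable.

(a) An estimator of $D_x$ that is $\delta$-accurate along every LL loop with parameters $(T,\kappa,\rho,R)$ needs

$$
N\ge cPR^2/\delta-\log2n .
$$

(b) If $L\le L_g$, the same bound holds with $P=(\log\log4n)^2$ for $T$-step auxiliary loops with inactive projection.

**Proof.** Any one-dimensional quadratic loop with $\|z_T-z_0\|=R$ is $(1,R^2)$-spread. Together with Lemmas 4 and 5, this provides an $(r,cPR^2)$-spread loop with $r\le\log2n$. In case (b), we take it to be quadratic, with $z_0=0$, Hessian $H\preceq(L_g/2)\mathrm{Id}$ and minimizer $z^*$.

Let $\chi(u)$ be $u$ times a fixed smooth radial cutoff that equals $1$ for $\|u\|\le2$ and $0$ for $\|u\|\ge3$. Put $\varphi(u,w)=\langle\chi(u),\chi(w)\rangle$. This function and its first three derivatives are bounded by absolute constants. A sample will be a $p\times r$ matrix $A$ with $\|A\|\le2$. Let $\sigma=c_0L$ for a small absolute constant $c_0$.

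For (a), take

$$
G(x,y)=h(y),\qquad F(x,y;A)=\sigma R^2\,\varphi\big(A^\top x/R,\;B(y-z_0)/R\big).
$$

Each $F$ is bounded, $L$-smooth and $LR$-Lipschitz, so Assumptions 1–3 hold. Run the LL loop at $x=0$.

For (b), fix a smooth convex function $\theta$ with $\theta=0$ on $(-\infty,1]$ and $\theta'=1$ on $[4,\infty)$. Take

$$
F=\langle Hz^*,y\rangle,\qquad G(x,y;A)=\tfrac12y^\top Hy-\sigma\varphi(A^\top x,By)+C_0\sigma\,\theta(\|y\|^2).
$$

The middle term is linear in $y$ for $\|y\|\le2$. Elsewhere, its Hessian in $y$ is dominated by that of the last term, provided $C_0$ is a large absolute constant. Thus $G$ is $\mu$-strongly convex in $y$, and it is $L_g$-smooth when $c_0$ is small. Its third derivatives and the derivatives of its random part are bounded. So is $y^*(x)$, and Assumptions 1–3 follow. At $(x,y)=(0,0)$, the auxiliary loop is $(z_t)$. Its projection is inactive because $\|z_t\|\le\|z^*\|\le C_f/\mu$.

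In both cases, the sampled $D_x$ at step $t$ equals $\sigma AB(z_t-z_0)$. Moreover, an evaluation at any point can be computed from the product $A^\top x$, followed by at most two products $Aa$.

Now draw $\Theta$ and $A_i$ as in Lemma 6. Given $\Theta$, define the problem by the i.i.d. samples $\tilde A_i=A_i\mathbf 1\{\|A_i\|\le2\}$. Let $\phi_j=B(z_{t_j}-z_0)$. A $\delta$-accurate estimator estimates $\mathbb E[\tilde A_1\mid\Theta]\phi_j$ with mean-square error at most $\delta/c_0^2$. Projecting this estimate onto the ball of radius $2\|\phi_j\|$ does not increase its error.

Let $p\to\infty$ with $N$ and $r$ fixed. Since $A_i^\top A_i\to2\,\mathrm{Id}$ in probability, the runs on $(\tilde A_i)$ and $(A_i)$ agree with probability $1-o(1)$. Bounded fourth moments also give

$$
\mathbb E\big\|\mathbb E[\tilde A_1\mid\Theta]\phi_j-\Theta\phi_j\big\|^2\le\mathbb E\big[\|A_1\phi_j\|^2\mathbf 1\{\|A_1\|>2\}\big]\to0 .
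$$

Lemma 6 therefore applies with $\mathcal E=\delta/c_0^2+o(1)$. It yields $r+2N\ge cPR^2/\delta$, as required. ∎

Theorems 1(b) and 2 show that the optimal budget satisfies $N+T=\Theta(PR^2/\delta+T)$ for every $\delta>0$.

**Remark 2.** Changing the reference points is necessary. Suppose that $\operatorname{par}(t)=t-1$ for all $t$. The added variance at time $T$ is at most $L^2\sum_t\|\Delta_t\|^2/S_t$, with equality for the field $\pm L(z-z_0)$ with a fair random sign.

With a constant batch size, the price is therefore the worst-case value of $T\sum_t\|\Delta_t\|^2/R^2$. This is $\Theta(T)$, by Lemma 2(a) and the example $\nabla^2h=(L_g/2)\mathrm{Id}$.

With the best batch sizes, Cauchy–Schwarz gives $(\sum_t\|\Delta_t\|)^2/R^2$ instead. Using the weighted sum in Lemma 2(a) up to time $m$, and contraction afterwards, we get

$$
\sum_t\|\Delta_t\|\le CR\sqrt{\log2n}.
$$

This extends the quadratic path-length bound of [11] to all smooth strongly convex functions. The loop of Lemma 4 attains it, because coordinate $j$ moves by at least $R/(5\sqrt r)$ between $t_j$ and $t_{j+1}$. The price is thus $\Theta(\log 2n)$.

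**Remark 3.** Theorem 2 concerns the hypergradient direction $D_x$. It gives no lower bound for the direction that drives a loop, or for finding a stationary point, which needs $D_x$ only at the ends of each loop. For auxiliary loops in which the projection may be active, we prove only that the price lies between $\Omega((\log\log n)^2)$ and $O(\sqrt{\log n})$.

## 5 Conclusion

Keeping a variance-reduced hypergradient estimate at every inner iterate costs more than keeping it at the last one, but the factor is sublogarithmic. It is $\Theta(\sqrt{\log n})$ for a general lower-level loop and $\Theta((\log\log n)^2)$ for a quadratic loop, and (2) gives the transition between them. A fixed schedule of reference points attains these rates. Used inside an alternating method, it preserves the $O(\epsilon^{-1.5})$ complexity for inner loops of up to $\epsilon^{-0.5}$ steps.
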